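# Can the Data Tell How Well Local Projections Capture State Dependence?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a pruned second-order economy, impulse responses depend on a latent state, and the accuracy of a state-dependent local projection (LP) depends on how much of that state its proxies miss. We show that this error is identified, because the economy itself is. Consider any numbers $k\le d$ of Gaussian shocks and latent states. For almost every parameter value, the law of one outcome and one shock measure determines the entire map from shocks to that outcome, up to a rotation of the unobserved shocks, among all models of the same form and dimensions. No smaller model fits. Invertibility is not required, and the shock measure may contain arbitrary independent noise. We also characterize the observationally equivalent quadratic economies of any dimension, derive sharp bounds on state dependence over that class, and give a $\sqrt T$-consistent estimator. (JEL C22, C32, E32)

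## 1 Introduction

A state-dependent LP interacts a shock with a few lagged observables. The economy responds to its own state, which the researcher does not see. A small interaction coefficient may therefore reflect weak state dependence or a poor choice of proxy.

You (2026) makes this problem precise for quadratic vector autoregressions (QVARs), which mimic pruned second-order solutions of DSGE models (Kim et al., 2008; Aruoba et al., 2017; Andreasen et al., 2018). That paper defines a distance between LP and true responses. Its preferred specification, *Feas*, removes every source of error except the gap between proxy and state. The remaining error is computed from a known model. We ask whether it can be learned from data.

Linear theory suggests that it cannot. A linear Gaussian model reveals only its spectral density, which cannot separate many shocks acting on one outcome. We show that second-order terms overturn this conclusion.

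Our first contribution is a global identification theorem. The researcher sees one outcome and a possibly noisy measure of one shock. Under a finite-dimensional rank condition, every quadratic Gaussian economy with the same law is the true economy, fed with a linear filter of its own shocks. The true numbers of states and shocks are the smallest that fit. Among models of the same form and dimensions, the filter is a constant rotation.

Our second contribution is to prove that the rank condition holds almost everywhere, in every dimension. We do so for unrestricted pruned systems, for the standard pruned DSGE form, and for the QVAR with any one of its variables as the outcome.

Our third contribution concerns LPs. The variance of the true response across latent states is identified, and hence so is the share of it that any proposed proxy captures. We obtain its sharp identified set when the model's dimensions are unrestricted, and an asymptotically normal estimator when they are fixed.

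The closest identification results are for linearized models. Komunjer and Ng (2011) characterize observational equivalence under left-invertibility. When shocks outnumber observables, their characterization concerns the innovations representation, not the structural shocks. Kocięcki and Kolasa (2023) develop a global analysis on this basis. For pruned models, Mutschler (2015) gives rank criteria for local identification and finds in examples that second-order terms help. We know of no earlier global result for this class. Duffy and Mavroeidis (2026) obtain identification up to rotation in nonlinear SVARs, where the state is observed and there are as many series as shocks.

On the LP side, Kolesár and Plagborg-Møller (2025), Winkler (2026) and David et al. (2026) interpret LP estimands as averages or projections of causal effects. Our object is the variation that this averaging removes. On the mathematical side, Chen et al. (2022) learn quadratic maps of $r$ Gaussian inputs from on the order of $r^2$ outputs. Here each period adds $k$ inputs and only one quadratic output. Our key lemma is inspired by Dixon's (1902) idea that a cofactor selects a symmetric determinantal representation of a plane curve; see Plaumann and Vinzant (2013). We prove the version we need directly, since our curves are typically singular and the competing representation has unknown size.

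Section 2 sets up the problem and Section 3 states the identification results. Section 4 applies them to LPs, Section 5 treats estimation, and Section 6 concludes. All proofs are in the Appendix.

## 2 Latent State Dependence in Pruned Models

### 2.1 Setup: Pruned Second-Order Model

**Model.** Let $u_t$ be i.i.d. $\mathcal N(0,I_k)$, let $s_t,x_t\in\mathbb R^d$ with $1\le k\le d$, and consider

$$
\begin{aligned}
s_t&=\Phi s_{t-1}+Bu_t,\qquad \rho(\Phi)<1,\\
x_t&=\Phi x_{t-1}+Bu_t+g(s_{t-1},u_t),\\
y_t&=\bar y+c'x_t+r(s_{t-1},u_t).
\end{aligned}\tag{1}
$$

The outcome $y_t$ is scalar. The function $r$ and the $d$ components of $g$ are homogeneous quadratic forms. Constant risk corrections are absorbed in $\bar y$. We study three families.

- *Full*: $g$ and $r$ are unrestricted.
- *Standard*: $g$ is a form in $s_{t-1}$ alone and $r$ is a form in $s_t$ alone, as in Andreasen et al. (2018).
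- *QVAR*: $k=d$, $B$ is lower triangular with positive diagonal, $g(s,u)=\Phi_2\operatorname{vech}(ss')+(\mathsf Gs)\odot Bu$, and $y_t=e_j'x_t$. This is the model of You (2026) with only its $j$-th variable observed.

Besides $y_t$, the researcher observes a measure of shock $i$,

$$
w_t=\alpha u_{it}+\nu_t,\qquad \alpha>0. \tag{2}
$$

The process $\{\nu_t\}$ is independent of $\{u_t\}$ and otherwise unrestricted. The shock is *observed* if $w_t=u_{it}$.

**Assumption 1.** The data $\{y_t,w_t\}$ come from (2) and the stationary solution of (1), in one of the three families.

**Notation.** Let $\mathcal H$ be the closed linear span of all shocks, with $\langle v,v'\rangle=\mathbb E[vv']$. Let $\mathcal H_t$ be the span of shocks dated $t$ or earlier, and $\mathcal F_t$ the corresponding information set. For a symmetric Hilbert–Schmidt operator $Q$ on $\mathcal H$ with eigenvalues $\lambda_n$ and orthonormal eigenvectors $\varepsilon_n$, write $I_2(Q)=\sum_n\lambda_n(\varepsilon_n^2-1)$. Then

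$$
y_t=\mathbb E[y_t]+c's_t+I_2(Y_t)
$$

for a unique such operator $Y_t$.

**True Impulse Responses.** Raising $u_{it}$ by $\delta$ changes $y_{t+h}$ by $\kappa_h\delta+\gamma_{t,h}\delta+q_h\delta^2$, where

$$
\kappa_h=c'\Phi^hBe_i,\qquad \gamma_{t,h}=2Y_{t+h}u_{it},\qquad q_h=\langle u_{it},Y_{t+h}u_{it}\rangle .
$$

Only forms in $(s_{\tau-1},u_\tau)$ with $\tau\ge t$ involve $u_{it}$. Hence $\mathbb E[\gamma_{t,h}\mid\mathcal F_{t-1}]=a_h's_{t-1}$ for some vector $a_h$. The conditional average response of Gonçalves et al. (2024) is

$$
\operatorname{CAR}_h(s,\delta)=\kappa_h\delta+a_h's\,\delta+q_h\delta^2 .
$$

We measure total state dependence by $\omega_h\equiv\operatorname{Var}(a_h's_{t-1})$.

### 2.2 What Local Projections Leave Undetermined

Suppose the shock is observed. The specification *Linear* regresses $y_{t+h}$ on $(1,u_{it})$. *Feas* adds $u_{it}^2$ and $z_{t-1}u_{it}$, where $z_{t-1}$ is a vector of proxies. Let $\beta_h$ be the population coefficient on $z_{t-1}u_{it}$. Following You (2026), let $\mathcal E_h^{spec}$ be the mean squared difference between the true and LP responses, both evaluated at $\delta=u_{it}$. The next proposition restates that paper's calculation in our setting.

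**Proposition 1.** *Under Assumption 1, let $z_{t-1}$ be $\mathcal F_{t-1}$-measurable with finite, nonsingular variance. Then*

$$
\mathcal E_h^{Linear}=\omega_h+3q_h^2,\qquad \mathcal E_h^{Feas}=\omega_h-\operatorname{Var}(\beta_h'z_{t-1}).
$$

The regression delivers $q_h$ and $\beta_h$, but not $\omega_h$. Indeed, $\omega_h$ need not be identified. The model

$$
y_t=u_{1t}\,(1+\pi_0u_{2t}+\pi_1u_{2,t-1}) \tag{3}
$$

belongs to *Full* with $d=k=2$, and has $\omega_0=\pi_1^2$. The choices $(\pi_0,\pi_1)=(1,0)$ and $(0,1)$ give the same law of $\{y_t,u_{1t}\}$. Only the second has state dependence. We show next that such cases are exceptional.

## 3 Global Identification

### 3.1 A Rank Condition

Define coefficients $p_\ell$ and $c_\ell$ by

$$
\det(I-\lambda\Phi)=\sum_{\ell=0}^dp_\ell\lambda^\ell,\qquad c'\operatorname{adj}(I-\lambda\Phi)=\sum_{\ell=0}^{d-1}c_\ell'\lambda^\ell,
$$

and set them to zero outside these ranges. The filtered outcome $\xi_t\equiv\sum_\ell p_\ell(y_{t-\ell}-\mathbb E[y_t])$ satisfies

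$$
\xi_t=\text{const}+\sum_{\ell=0}^{d-1}c_\ell'Bu_{t-\ell}+\sum_{\ell=0}^{d}f_\ell(s_{t-\ell-1},u_{t-\ell}),\qquad f_\ell\equiv c_\ell'g+p_\ell r. \tag{4}
$$

Write $\xi_t=b_t+I_2(Q_t)$ with $b_t\in\mathcal H$, and let $\mathcal U_t=\operatorname{span}(u_t)$. By (4), $b_t$ and the range of $Q_t$ lie in the *window*

$$
\mathcal V_t=\operatorname{span}(s_{t-L})\oplus\mathcal U_{t-L+1}\oplus\cdots\oplus\mathcal U_{t-1}\oplus\mathcal D_t .
$$

The table gives $L$, $\mathcal D_t$, and the dimension $N$ of the window when $\operatorname{Var}(s_t)$ is nonsingular.

| Family | $L$ | $\mathcal D_t$ | $N$ |
|---|---|---|---|
| *Full* | $d+1$ | $\mathcal U_t$ | $d+(d+1)k$ |
| *Standard* | $d$ | $\mathcal U_t$ | $d+dk$ |
| *QVAR* | $d$ | $\operatorname{span}(e_j'Bu_t)$ | $d^2+1$ |

Let $\mathcal W=\mathcal V_0+\mathcal V_1$ and $Q(\theta)=Q_0+\theta Q_1$. We allow complex $\theta$. Inner products and transposes are extended bilinearly, without conjugation.

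**Assumption 2 (Rank condition).**

(a) $\Phi$ is invertible, $(\Phi,Be_i)$ is controllable, and $(c',\Phi)$ is observable.

(b) The polynomial $\Delta(\theta)=\det\big(Q(\theta)|_{\mathcal W}\big)$ has degree $N$ and no repeated non-real root.

(c) For every $\theta\in\mathbb C$, no eigenvector of $Q(\theta)$ with nonzero eigenvalue is orthogonal to all of $\{u_{i\tau}\}_{\tau\in\mathbb Z}$.

Part (a) says that the linear response to shock $i$ involves every state. Parts (b) and (c) concern square matrices of size $N+k$ computed from the parameters. None of them asks that the shocks be recoverable from the data.

### 3.2 Observationally Equivalent Economies

We compare the truth with a class much wider than (1).

**Definition 1 (Rival).** A *quadratic economy* has i.i.d. standard Gaussian shocks $\tilde u_t$ of finite or countable dimension, with one designated coordinate written $\tilde u_{it}$. Its outcome is $\tilde y_t=\text{const}+\tilde l_t+I_2(\tilde Y_t)$. Here $\tilde l_t$ and the range of $\tilde Y_t$ lie in $\tilde{\mathcal H}_t$, and $(\tilde l_t,\tilde Y_t)$ is the time shift of $(\tilde l_0,\tilde Y_0)$. Its shock measure $\tilde w_t$ has the form (2). It is a *rival* if $\{\tilde y_t,\tilde w_t\}$ has the same law as $\{y_t,w_t\}$.

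**Theorem 1 (Global identification).** *Suppose the true model satisfies Assumptions 1 and 2. Consider any rival.*

*(i) There is an i.i.d. $\mathcal N(0,I_k)$ sequence $u_t^*$, obtained from $\tilde u$ by a time-invariant linear filter, such that $\tilde y$ is the output of the true system (1) fed with $u^*$. Moreover,*

$$
\tilde\alpha\,\mathbb E[u^*_\tau\tilde u_{it}]=\alpha\,e_i\,\mathbb 1\{\tau=t\}.
$$

*(ii) If the rival has the form (1) with dimensions $(\tilde d,\tilde k)$, then $\tilde d\ge d$ and $\tilde k\ge k$.*

*(iii) Suppose the rival is in the same family as the truth, with the same dimensions. Then $\tilde\alpha=\alpha$ and $u_t^*=O\tilde u_t$ for an orthogonal matrix $O$ with $Oe_i=e_i$. There is an invertible $\Lambda$ with*

$$
\tilde\Phi=\Lambda\Phi\Lambda^{-1},\qquad \tilde B=\Lambda BO,\qquad \tilde c'=c'\Lambda^{-1},
$$

*and $\widetilde{\operatorname{CAR}}_h(\Lambda s,\delta)=\operatorname{CAR}_h(s,\delta)$ for all $h$, $s$ and $\delta$.*

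The rival is not required to satisfy any rank condition. The indeterminacy in (iii) cannot be reduced in general, because changing the basis of the state or rotating the unobserved shocks leaves the data unchanged.

The proof has three steps. First, for each real $\theta$, the joint law of $\xi_0+\theta\xi_1$ and $\{w_t\}$ determines $Q(\theta)$ up to an isometry $J(\theta)$. Second, $J(\theta)$ is a rational function of $\theta$ that is bounded on the real line. The rank condition excludes complex poles, so it is constant. Third, the isometries of successive windows join into a single map, which a determinant identity forces to preserve covariances at all lags.

**Remark 1.** The second step is where the shock measure is essential to the argument. For independent standard normals, the pairs $(\varepsilon_1^2-\varepsilon_2^2,\,2\varepsilon_1\varepsilon_2)$ and $(2\varepsilon_0\varepsilon_1,\,2\varepsilon_0\varepsilon_2)$ have the same law. The law of two quadratic forms alone need not even reveal how many Gaussian variables enter them.

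### 3.3 The Rank Condition Is Generic

**Theorem 2 (Genericity).** *Fix any of the three families, any dimensions allowed in it, and any indices $i$ and $j$. Assumption 2 holds for Lebesgue-almost every value of that family's parameters.*

*Standard* and *QVAR* are null subsets of *Full*, so each needs its own verification.

**Remark 2 (An explicit case).** In *Standard*, the quadratic part of $\xi_t$ is $\sum_{\ell=0}^ds_{t-\ell}'P_\ell s_{t-\ell}$ for symmetric matrices $P_\ell$. The proof of Theorem 2 shows that (a) implies (c) in this family. If $B$ is square and invertible, the coordinates $(s_{-d},\ldots,s_1)$ give

$$
\Delta(\theta)\propto\theta^d\det P_0\,\det P_d\prod_{\ell=0}^{d-1}\det(P_\ell+\theta P_{\ell+1}).
$$

Part (b) then says that each $P_\ell$ is nonsingular and that the product has no repeated non-real root. If all states evolve linearly ($g=0$), it suffices that $r$ be a nondegenerate form in $s_t$ and that $p_1,\dots,p_d$ be nonzero.

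## 4 Measuring the Performance of Local Projections

Theorem 1(iii), Theorem 2 and Proposition 1 together answer the question in the title.

**Corollary 1.** *Fix a family and its dimensions. At almost every parameter value, the law of $\{y_t,w_t\}$ determines $\alpha$, all $(\kappa_h,q_h,\omega_h)$, and the joint law of $\{y_t,u_{it},a_h's_{t-1}\}_{t,h}$. With an observed shock and any observed proxy, $\mathcal E_h^{Linear}$ and $\mathcal E_h^{Feas}$ are therefore identified. When $\omega_h>0$, so is the share of state dependence that the proxy captures,*

$$
R_h^2=\operatorname{Var}(\beta_h'z_{t-1})/\omega_h .
$$

The denominator of $R_h^2$ is identified without any proxy. The corollary also point-identifies the scale $\alpha$ of a noisy instrument, and with it the share $\operatorname{Var}(\mathbb E[y_t\mid\{u_{i\tau}\}])/\operatorname{Var}(y_t)$. In linear models without invertibility or recoverability, second moments in general only bound $\alpha$ (Plagborg-Møller and Wolf, 2022).

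If the rival's dimensions are unrestricted, it may let agents learn about the unobserved shocks in advance. This enlarges the state without changing the data. The next result measures the resulting ambiguity exactly. For a rival, let $\tilde\omega_h$ be the variance of $\mathbb E[2\tilde Y_{t+h}\tilde u_{it}\mid\tilde{\mathcal F}_{t-1}]$. Let $\mathcal G_t=\mathcal H_{t-1}\oplus(\mathcal D_t+\operatorname{span}(u_{it}))$, and define

$$
\underline\omega_h=\|\operatorname{Proj}_{\mathcal G_{t-1}}\gamma_{t,h}\|^2,\qquad
\overline\omega_h=\|\gamma_{t,h}\|^2-\sum_{\tau\ge t}\langle\gamma_{t,h},u_{i\tau}\rangle^2 .
$$

**Proposition 2 (Sharp bounds).** *Suppose Assumptions 1 and 2 hold and the shock is observed. Over all rivals with an observed shock, the set of values of $\tilde\omega_h$ is exactly $[\underline\omega_h,\overline\omega_h]$. In Full and Standard, $\underline\omega_h=\omega_h$.*

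In those two families, the state dependence of the minimal model is thus a lower bound for every quadratic economy that fits the data.

## 5 Estimation

Suppose the shock is observed, and fix a family and its dimensions, with parameter $\vartheta$. For an integer $M$, let $\mathsf M(\vartheta)$ collect the expectations of all monomials of degree at most $M$ in $(y_\tau,u_{i\tau})_{\tau=1}^M$. Let $\hat{\mathsf M}$ be its sample analogue from $T$ observations, and let $\hat\vartheta$ be any minimizer of $\|\hat{\mathsf M}-\mathsf M(\vartheta)\|$.

**Proposition 3.** *There is an $M_0$, depending only on the family and its dimensions, with the following property. For $M\ge M_0$ and almost every $\vartheta$, a minimizer exists with probability tending to one, and $\sqrt T\{\omega_h(\hat\vartheta)-\omega_h(\vartheta)\}$ converges in distribution to a centered normal law.*

No normalization of the state or the shocks is needed.

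## 6 Conclusion

In a generic pruned second-order economy, one outcome and one shock measure identify how all shocks drive that outcome. The error of a state-dependent LP can then be estimated in three steps.

1. Run *Feas* and compute the variance of its fitted interaction, $\beta_h'z_{t-1}$.
2. Estimate $\omega_h$ from a pruned model for the outcome and the shock alone.
3. Report their ratio, together with the bounds of Proposition 2.

The results have limits. They use Gaussian shocks and an exactly quadratic economy. Genericity refers to the coefficients of (1), so the rank condition must be checked for a tightly parameterized DSGE model. Proposition 3 is pointwise, and identification can be expected to be weak near linear models or near (3). We have not studied finite-sample precision.

## Appendix: Proofs

### A.1 Proof of Proposition 1

Gaussian integration by parts gives

$$
\mathbb E[y_{t+h}u_{it}\mid\mathcal F_{t-1}]=\kappa_h+a_h's_{t-1},\qquad \mathbb E[y_{t+h}(u_{it}^2-1)]=2q_h .
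$$

The blocks $1$, $(u_{it},z_{t-1}u_{it})$ and $u_{it}^2-1$ are mutually orthogonal. Hence the *Linear* slope is $\kappa_h$. In *Feas*, the coefficient on $u_{it}^2$ is $q_h$, and the coefficients on $(u_{it},z_{t-1}u_{it})$ are those of the linear projection of $\kappa_h+a_h's_{t-1}$ on $(1,z_{t-1})$. The formulas follow from $u_{it}\perp\mathcal F_{t-1}$ and $\mathbb E[u_{it}^4]=3$. $\square$

### A.2 Notation and Windows

For a rival, define $\tilde\xi_t$ using the *true* coefficients $p_\ell$, and write $\tilde\xi_t=\tilde b_t+I_2(\tilde Q_t)$. Put $m_\tau=\alpha u_{i\tau}$ and $\tilde m_\tau=\tilde\alpha\tilde u_{i\tau}$. Let $S$ and $\tilde S$ be the forward shifts on $\mathcal H$ and $\tilde{\mathcal H}$.

Assumption 2(a) makes $\operatorname{Var}(s_t)$ nonsingular. Define

$$
\mathcal Z_t=(\mathcal U_{t-1}\ominus\mathcal D_{t-1})\oplus\mathcal D_t,\qquad \mathcal V_{a:b}=\mathcal V_a+\cdots+\mathcal V_b .
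$$

Then $\dim\mathcal Z_t=k$. In every family, either $L\ge2$ or $\mathcal D_t=\mathcal U_t$. The definition of the windows and the recursion for $s_t$ therefore give the orthogonal decompositions

$$
\mathcal V_{a:b}=\mathcal V_a\oplus\mathcal Z_{a+1}\oplus\cdots\oplus\mathcal Z_b,\qquad
\mathcal V_t=(\mathcal V_t\cap\mathcal V_{t-1})\oplus\mathcal Z_t. \tag{A.1}
$$

Let $\mathcal Z^-=\mathcal W\ominus\mathcal V_1$, which has dimension $k$, and let $Q_0^-$ be the compression of $Q_0$ to $\mathcal Z^-$. The coefficient of $\theta^N$ in $\Delta$ is $\det(Q_1|_{\mathcal V_1})\det Q_0^-$. Assumption 2(b) thus implies that

$$
Q_t|_{\mathcal V_t}\ \text{ and }\ Q_0^-\ \text{ are invertible.} \tag{A.2}
$$

### A.3 Lemma 1

**Lemma 1 (What the law reveals).** *For finitely many real weights $\theta_t$, let $b=\sum\theta_tb_t$ and $Q=\sum\theta_tQ_t$. Define $\tilde b$ and $\tilde Q$ likewise for a rival. Then $Q$ and $\tilde Q$ have the same nonzero eigenvalues, with multiplicities. For all $n\ge1$ and all $\tau,\tau'$,*

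$$
\langle m_\tau,Q^nm_{\tau'}\rangle=\langle\tilde m_\tau,\tilde Q^n\tilde m_{\tau'}\rangle,\qquad
\langle m_\tau,Q^nb\rangle=\langle\tilde m_\tau,\tilde Q^n\tilde b\rangle .
$$

*Proof.* Let $\iota=\sqrt{-1}$ and $\varphi(x,\eta)=\mathbb E\exp\{\iota x\sum\theta_t\xi_t+\iota\sum\eta_\tau w_\tau\}$, where $\eta$ has a fixed finite support. The rival has the same $\varphi$. Put $m=\sum\eta_\tau m_\tau$ and $R=(I-2\iota xQ)^{-1}$. Integrating in an eigenbasis of $Q$ gives

$$
\varphi(x,\eta)=\varphi_\nu(\eta)\prod_n\frac{e^{-\iota x\lambda_n}}{(1-2\iota x\lambda_n)^{1/2}}\,
\exp\Big\{-\tfrac12\langle xb+m,R(xb+m)\rangle\Big\},
$$

where $\varphi_\nu$ is the characteristic function of the noise. For small $\eta$ it is nonzero, so

$$
\log\frac{\varphi(x,\eta)}{\varphi(x,0)\varphi(0,\eta)}=-x\langle m,Rb\rangle-\tfrac12\langle m,(R-I)m\rangle .
$$

Comparing Taylor coefficients in $(x,\eta)$ gives both identities.

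The logarithmic derivative of $\varphi(\cdot,0)$ extends meromorphically to $\mathbb C$. The last exponential factor contributes the derivative of a meromorphic function, which has no residues. So for $\lambda\neq0$, the residue at $x=1/(2\iota\lambda)$ is minus one half of the multiplicity of $\lambda$. $\square$

### A.4 Lemma 2

**Lemma 2 (Rigidity of two adjacent windows).** *Under Assumptions 1 and 2, for any rival there is an isometry $J:\mathcal W\to\tilde{\mathcal H}$ such that, for $t\in\{0,1\}$ and all $\tau$,*

$$
\tilde Q_t=JQ_tJ',\qquad \tilde b_t=Jb_t,\qquad J'\tilde m_\tau=\operatorname{Proj}_{\mathcal W}m_\tau .
$$

*Proof.* Write $\tilde Q(\theta)=\tilde Q_0+\theta\tilde Q_1$.

**Step 1: Spanning.** For $\theta\in\mathbb C$, let $\mathcal W^0(\theta)$ be the generalized null space of $Q(\theta)$ in the complexification of $\mathcal W$. Let $\mathcal W^\times(\theta)$ be the sum of its other generalized eigenspaces. By symmetry, $\mathcal W^\times(\theta)=\mathcal W^0(\theta)^\perp$. We claim that

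$$
\operatorname{span}\{Q(\theta)^nm_\tau:n\ge1,\ \tau\in\mathbb Z\}\supseteq\mathcal W^\times(\theta). \tag{A.3}
$$

The annihilator of this span is invariant under $Q(\theta)$. By Assumption 2(c), it contains no eigenvector with nonzero eigenvalue. It therefore lies in $\mathcal W^0(\theta)$, which proves (A.3).

**Step 2: A rational family of isometries.** Take a point where $\Delta\ne0$. By (A.3), some $N+k$ of the vectors $Q(\theta)^nm_\tau$ form a basis there. Let them be the columns of a polynomial matrix $K(\theta)$. Let $\tilde K(\theta)$ have the corresponding columns $\tilde Q(\theta)^n\tilde m_\tau$. The coefficients of $\tilde K$ span a finite-dimensional subspace of $\tilde{\mathcal H}$. In real orthonormal bases,

$$
J(\theta)\equiv\tilde K(\theta)K(\theta)^{-1}
$$

is thus a finite matrix of rational functions.

Let $\theta$ be real with $\det K(\theta)\ne0$. By Lemma 1, the families $\{Q(\theta)^nm_\tau\}$ and $\{\tilde Q(\theta)^n\tilde m_\tau\}$, $n\ge1$, have the same inner products. Hence $J(\theta)$ is an isometry carrying the first family to the second, and $J(\theta)Q(\theta)=\tilde Q(\theta)J(\theta)$. The range of $J(\theta)$ is invariant under $\tilde Q(\theta)$. By Lemma 1 it accounts for all nonzero eigenvalues of $\tilde Q(\theta)$, so $\tilde Q(\theta)$ vanishes on its orthogonal complement. Suppressing $\theta$, we obtain

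$$
J'J=I,\qquad \tilde Q^n=JQ^nJ',\qquad JQ^nm_\tau=\tilde Q^n\tilde m_\tau\qquad(n\ge1). \tag{A.4}
$$

These identities hold for all but finitely many real $\theta$, and hence as identities of rational functions. Since $J(\theta)$ is bounded at those real points, it has no real pole and is bounded at infinity.

**Step 3: There are no complex poles.** Suppose $\theta_0$ is a non-real pole of order $a\ge1$:

$$
J(\theta)=(\theta-\theta_0)^{-a}\{E+O(\theta-\theta_0)\},\qquad E\ne0 .
$$

The right side of the last identity in (A.4) is a polynomial, so $EQ(\theta_0)^nm_\tau=0$. By (A.3), $E$ vanishes on $\mathcal W^\times(\theta_0)$. We reach a contradiction by showing that it also vanishes on $\mathcal W^0(\theta_0)$. Let $n_0=\dim\mathcal W^0(\theta_0)$. We may assume $n_0\ge1$.

Put $\chi(\theta,\mu)=\det(\mu I-Q(\theta))$ on $\mathcal W$. Then $\chi(\theta_0,\cdot)$ has a zero of order $n_0$ at $\mu=0$. By Assumption 2(b), $\partial_\theta\chi(\theta_0,0)\ne0$. The implicit function theorem gives an analytic function $\theta(\mu)$ with $\chi(\theta(\mu),\mu)=0$, and $\theta(\mu)-\theta_0$ has a zero of order exactly $n_0$.

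The matrix $A(\mu)=\operatorname{adj}\{\mu I-Q(\theta(\mu))\}$ is symmetric of rank at most one. It is nonzero at $\mu=0$, because $\partial_\theta\chi(\theta_0,0)=-\operatorname{tr}(A(0)Q_1)$. Choose a vector $e$ with $e'A(0)e\neq0$, and set $v(\mu)=A(\mu)e/\sqrt{e'A(\mu)e}$. Near zero, $v$ is analytic, and

$$
v(0)\ne0,\qquad A=vv',\qquad Q(\theta(\mu))\,v=\mu v .
$$

By the Cayley–Hamilton theorem, there are polynomials $\psi_n(\theta,\mu)$ such that

$$
Q\operatorname{adj}(\mu I-Q)=\sum_{n=1}^{N+k}\psi_nQ^n .
$$

Multiply by $J$ on the left and $J'$ on the right, use (A.4), and set $\theta=\theta(\mu)$. This gives

$$
\mu\,(Jv)(Jv)'=\sum_{n=1}^{N+k}\psi_n\tilde Q^n .
$$

The right side is bounded as $\mu\to0$. Each coordinate of $Jv$ is meromorphic in $\mu$. If one had a pole, $\mu$ times its square would be unbounded. Thus $Jv$ is bounded, and

$$
Ev(\mu)=(\theta(\mu)-\theta_0)^aJv+O(\theta(\mu)-\theta_0)=O(\mu^{n_0}).
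$$

So $E$ annihilates the first $n_0$ Taylor coefficients $v^{(0)},\ldots,v^{(n_0-1)}$ of $v$. We also have $Q(\theta_0)v(\mu)=\mu v(\mu)+O(\mu^{n_0})$, which means

$$
Q(\theta_0)v^{(0)}=0,\qquad Q(\theta_0)v^{(n)}=v^{(n-1)}\quad(1\le n<n_0).
$$

These vectors form a Jordan chain of length $n_0$, and hence a basis of $\mathcal W^0(\theta_0)$. Therefore $E=0$, a contradiction.

**Step 4: Conclusion.** A rational function with no poles that is bounded at infinity is constant. So $J(\theta)\equiv J$, and (A.4) gives $\tilde Q_t=JQ_tJ'$ for $t=0,1$. It also gives $Q(\theta)(m_\tau-J'\tilde m_\tau)=0$. Choosing $\theta$ with $\Delta(\theta)\ne0$ yields $J'\tilde m_\tau=\operatorname{Proj}_{\mathcal W}m_\tau$.

By Lemma 1, for real $\theta$ the vector $J'(\tilde b_0+\theta\tilde b_1)-(b_0+\theta b_1)$ is orthogonal to every $Q(\theta)^nm_\tau$. By (A.3) it vanishes whenever $\Delta(\theta)\neq0$, so $J'\tilde b_t=b_t$. Finally, $\operatorname{Var}(\xi_t)=\|b_t\|^2+2\operatorname{tr}Q_t^2$ is the same in both economies. Hence $\|\tilde b_t\|=\|b_t\|$, which forces $\tilde b_t=Jb_t$. $\square$

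### A.5 Proof of Theorem 1

**Proof of (i).** Let $J_t=\tilde S^tJS^{-t}$, an isometry on $\mathcal V_{t:t+1}$. By Lemma 2, both $J_{t-1}$ and $J_t$ send $Q_t^nm_\tau$ to $\tilde Q_t^n\tilde m_\tau$ for $n\ge1$. These vectors span $\mathcal V_t$, by (A.2) and (A.3) at $\theta=0$. So $J_{t-1}=J_t$ on $\mathcal V_t$.

Using the first decomposition in (A.1), define a linear map $\mathsf J$ on $\mathcal V_{a:b}$ as $J_a$ on $\mathcal V_a$ and $J_t$ on $\mathcal Z_t$. Induction with the second decomposition shows that $\mathsf J=J_t$ on all of $\mathcal V_t$, for $a\le t\le b$. The definitions for different $(a,b)$ therefore agree, and $\mathsf JS=\tilde S\mathsf J$. We must show that $\mathsf J$ preserves inner products between distant windows.

First, some real combination of $Q_0,\ldots,Q_n$ is invertible on $\mathcal V_{0:n}$. For $n=0$ this is (A.2). For $n\ge1$, induction and a shift give a combination $Q^+$ of $Q_1,\ldots,Q_n$ that is invertible on $\mathcal V_{1:n}$. By (A.1), $\mathcal V_{0:n}=\mathcal Z^-\oplus\mathcal V_{1:n}$. On this space,

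$$
\det(\epsilon Q_0+Q^+)=\epsilon^k\det Q_0^-\,\det(Q^+|_{\mathcal V_{1:n}})+O(\epsilon^{k+1}),
$$

which is nonzero for small $\epsilon\neq0$.

Let $Q$ be such a combination. Restrict $\mathsf J$ to $\mathcal V_{0:n}$ and put $\Gamma=\mathsf J'\mathsf J$. The rival's combination is $\tilde Q=\mathsf JQ\mathsf J'$, whose nonzero eigenvalues are those of $Q\Gamma$. By Lemma 1, $\det(Q\Gamma)=\det Q$, so $\det\Gamma=1$.

The operator $\Gamma$ is positive semidefinite, and its diagonal blocks in (A.1) are identities. Its eigenvalues thus have arithmetic mean one and geometric mean one. Hence $\Gamma=I$.

The windows span a dense subspace of $\mathcal H$, so $\mathsf J$ extends to an isometry $\mathcal H\to\tilde{\mathcal H}$ that intertwines the shifts. Set $u_t^*=\mathsf Ju_t$, coordinate by coordinate. This is a Gaussian white noise and a time-invariant filter of $\tilde u$. We have $\tilde\xi_t=\mathsf Jb_t+I_2(\mathsf JQ_t\mathsf J')$, which is $\xi_t$ with $u^*$ in place of $u$. The filter $(p_\ell)$ has a summable inverse and the means agree, so the same holds for $\tilde y_t$.

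By Lemma 2, $\langle\mathsf Jv,\tilde m_t\rangle=\langle v,m_t\rangle$ for $v$ in any window, and hence for all $v\in\mathcal H$. This is the covariance formula. For later use, (A.2) also gives

$$
\mathsf J\mathcal V_t=\operatorname{range}\tilde Q_t\subseteq\tilde{\mathcal H}_t. \tag{A.5}
$$

**Proof of (ii).** The spectral density of $u^*$ has rank $k$, so $\tilde k\ge k$. Computing $\mathbb E[\tilde y_{t+h}\tilde m_t]$ from (i) gives

$$
\tilde\alpha\,\tilde c'\tilde\Phi^h\tilde Be_i=\alpha\,c'\Phi^hBe_i\qquad(h\ge0).
$$

A controllable and observable realization of a sequence has the least possible dimension, and every realization of that dimension is similar to it (Kailath, 1980, Chapter 2). So $\tilde d\ge d$.

**Proof of (iii).** The same result gives $\Lambda$ with $\tilde\Phi=\Lambda\Phi\Lambda^{-1}$ and $\tilde c'=c'\Lambda^{-1}$, and shows that the rival satisfies Assumption 2(a). The rival has the same coefficients $p_\ell$, so the range of $\tilde Q_t$ lies in its own window $\tilde{\mathcal V}_t$, of dimension $N$. By (A.5), $\mathsf J\mathcal V_t=\tilde{\mathcal V}_t$. By (A.1), $\mathsf J\mathcal Z_t=\tilde{\mathcal Z}_t$.

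If $\mathcal D_t=\mathcal U_t$, this says $\mathsf J\mathcal U_t=\tilde{\mathcal U}_t$. The remaining case is *QVAR* with $d\ge2$. There, in both economies,

$$
\mathcal D_t=\mathcal Z_t\cap\mathcal V_{t+d-1}.
$$

Indeed, an element of the intersection is orthogonal to $s_{t-2}$. Since $\Phi$ is invertible, its coefficient on $s_{t-1}$ in $\mathcal V_{t+d-1}$ is zero, so it lies in $\mathcal D_t$. The reverse inclusion is clear. Thus $\mathsf J\mathcal D_t=\tilde{\mathcal D}_t$. Because $\mathcal U_t=\mathcal D_t\oplus(\mathcal Z_{t+1}\ominus\mathcal D_{t+1})$, we again get $\mathsf J\mathcal U_t=\tilde{\mathcal U}_t$.

Hence $u_t^*=O\tilde u_t$ for a constant orthogonal $O$. Part (i) gives $\tilde\alpha Oe_i=\alpha e_i$, so $\tilde\alpha=\alpha$ and $Oe_i=e_i$. Matching the linear parts of $\tilde y_t$ gives $c'\Phi^h(\Lambda^{-1}\tilde B-BO)=0$ for all $h$. By observability, $\tilde B=\Lambda BO$. The rival's state is therefore $\Lambda$ times the state generated by $u^*$. Raising $\tilde u_{it}$ by $\delta$ raises $u^*_{it}$ by $\delta$ and changes no other shock, so the responses agree. $\square$

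### A.6 Proof of Theorem 2

**Part (a).** Each requirement in (a) is the nonvanishing of a polynomial, as is full column rank of $B$. These polynomials are nonzero when $\Phi$ is half a cyclic permutation matrix, $B=(I_k,0)'$, and $c$ is a coordinate vector. So all these requirements hold almost everywhere, and we assume them from now on.

We have $c_\ell=\sum_{n\le\ell}p_n(\Phi')^{\ell-n}c$, so $c_0,\ldots,c_{d-1}$ is a basis. Also $p_d\ne0$. For fixed $(\Phi,B,c)$, the quadratic coefficients of (1) are therefore in linear bijection with the following objects.

- *Full*: arbitrary forms $f_0,\ldots,f_d$.
- *Standard*: arbitrary symmetric $P_0,\ldots,P_d$, as in Remark 2.
- *QVAR*: arbitrary $\mathsf G$ and symmetric $P_0,\ldots,P_{d-1}$, where $f_\ell(s,u)=s'P_\ell s+s'\mathsf G'\operatorname{diag}(c_\ell)Bu$ and $f_d=0$.

By Fubini's theorem we may use these as parameters.

**Part (b).** Write the quadratic part of $\xi_0+\theta\xi_1$ in the coordinates $(s_{-L},u_{-L+1},\ldots,u_0,u_1)$, with $e_j'Bu_1$ replacing $u_1$ in *QVAR*. The determinant of its coefficient matrix is a polynomial in $\theta$ and the parameters. It equals $\Delta(\theta)$ up to a positive Gram determinant.

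The matrix has size $N+k$, and each of the two forms has rank at most $N$. So the determinant is $\theta^k\Delta_0(\theta)$ with $\deg\Delta_0\le N-k$. The coefficient of $\theta^{N-k}$ and the discriminant of $\Delta_0$ are polynomials in the parameters. It suffices to find one point at which $\Delta_0$ has $N-k$ distinct roots. That point need not satisfy (a).

In *Standard* and *Full*, take the quadratic part of $\xi_t$ to be $\sum_{\ell=0}^Ls_{t-\ell}'P_\ell s_{t-\ell}$ with $P_\ell=\operatorname{diag}(P_{\ell1},\ldots,P_{\ell d})$. Take $B=(I_k,0)'$ and $\Phi=\operatorname{diag}(0,\ldots,0,\phi_{k+1},\ldots,\phi_d)$, with all $P_{\ell a}$ and $\phi_a$ positive. The matrix is diagonal, and its determinant is a positive multiple of

$$
\theta^k\prod_{a\le k}\prod_{\ell=0}^{L-1}(P_{\ell a}+\theta P_{\ell+1,a})\prod_{a>k}(1+\theta\phi_a^2).
$$

The $kL+d-k=N-k$ nonzero roots can be made distinct.

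In *QVAR*, take $\Phi=0$, $B=I$, $\mathsf G=2e_je_j'$ and positive diagonal $P_\ell$. The only off-diagonal terms are $2s_{j,-1}u_{j0}+2\theta u_{j0}u_{j1}$, and $u_{j1}$ appears nowhere else. The determinant is a nonzero multiple of

$$
\theta^{d+1}\prod_{a\le d}\prod_{\ell=0}^{d-2}(P_{\ell a}+\theta P_{\ell+1,a}).
$$

So $\Delta_0$ has $1+d(d-1)=N-k$ roots, which again can be made distinct.

**Part (c).** Suppose $Q(\theta)v=\mu v$ with $v\neq0$, $\mu\ne0$, and $v$ orthogonal to every $u_{i\tau}$. Put $v_t=\mathbb E[u_tv]$ and $\sigma_t=\mathbb E[s_tv]$. Then $e_i'v_t=0$ and $\sigma_t=\Phi\sigma_{t-1}+Bv_t$. Write the date-$t$ form as

$$
(f_{-t}+\theta f_{1-t})(s,u)=s'A_ts+2s'C_tu+u'R_tu .
$$

It vanishes unless $-d\le t\le1$. Pairing the eigenvalue equation with $u_t$ gives

$$
\mu v_t=C_t'\sigma_{t-1}+R_tv_t+B'\pi_t,\qquad
\pi_{t-1}=\Phi'\pi_t+A_t\sigma_{t-1}+C_tv_t, \tag{A.6}
$$

where the second equation defines $\pi_t$ backward from $\pi_t=0$ for $t\ge1$.

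For $t\le-d-1$, this reads $\mu v_t=B'(\Phi')^{-d-1-t}\pi_{-d-1}$. The $i$-th coordinates vanish, so controllability gives $\pi_{-d-1}=0$, and $v_t=0$ at these dates.

Now let $t\ge-d$ be the first date with $v_t\ne0$. Then $\sigma_{t-1}=0$, and $\pi_{t-1}=0$ because $\Phi$ is invertible. Put $\Psi=(\Phi')^{-1}$ and $H_t=R_t-B'\Psi C_t$. Then $\pi_t=-\Psi C_tv_t$, and (A.6) at dates $t$ and $t+1$ gives

$$
(\mu I-H_t)v_t=0, \tag{A.7}
$$

$$
(\mu I-H_{t+1})v_{t+1}=\big(C_{t+1}'B-B'\Psi^2C_t-B'\Psi A_{t+1}B\big)v_t. \tag{A.8}
$$

In *Standard*, $C_t=\Phi'XB$ and $R_t=B'XB$ for some symmetric $X$. So $H_t=0$, contradicting (A.7). This proves (c) in that family.

Consider *Full* and *QVAR*. If $k=1$, then $e_i'v_t=0$ contradicts $v_t\neq0$, so let $k\ge2$. Put $t^+=1$ if $\theta\ne0$, and $t^+=0$ otherwise.

Suppose $t\ge t^+$. Then $\pi_t=0$, so $C_tv_t=0$ and $\mu v_t=R_tv_t$. This is impossible in *QVAR* or when $t>t^+$, since then $R_t=0$. In *Full* with $t=t^+$, $C_t$ is a nonzero multiple of the $d\times k$ cross block of $f_0$. That block is injective for almost every parameter value.

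Suppose $t<t^+$. Scale $v$ so that one coordinate of $v_t$ equals one. There are finitely many choices of $t$ and of that coordinate, and we fix one. The unknowns $(\theta,\mu,v_t,v_{t+1})$ range over a set of complex dimension at most

$$
2+(k-2)+(k-1)=2k-1 .
$$

Fix $(\Phi,B,c)$ and a value of these unknowns. Then (A.7)–(A.8) are $2k$ affine equations in the quadratic parameters, which we let range over $\mathbb C^{n}$. We claim that they are either inconsistent or of rank $2k$.

- Equation (A.7) does not involve the state-state blocks of the $f_\ell$. In *Full*, $R_t$ ranges over all symmetric matrices, so $R_tv_t$ ranges over $\mathbb C^k$.
- In *QVAR*, $H_tv_t=-\frac12B'\Psi\mathsf G'\zeta$ with $\zeta=\operatorname{diag}(c_{-t}+\theta c_{1-t})Bv_t$. If $\zeta=0$, (A.7) is inconsistent. Otherwise $H_tv_t$ ranges over $\mathbb C^k$ as $\mathsf G$ varies.
- Since $-d\le t<t^+$, varying only the state-state blocks makes $A_{t+1}$ range over all symmetric matrices. We have $Bv_t\ne0$, and $B'\Psi$ has rank $k$. So $B'\Psi A_{t+1}Bv_t$ in (A.8) ranges over $\mathbb C^k$.

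This proves the claim. The pairs of unknowns and parameters that solve (A.7)–(A.8) thus form a constructible set of dimension at most $(2k-1)+(n-2k)=n-1$. Its projection lies in a proper algebraic subset of $\mathbb C^n$, whose real points have measure zero. Fubini's theorem completes the proof. $\square$

### A.7 Proof of Proposition 2

With $\alpha=\tilde\alpha=1$, Theorem 1(i) gives $\mathsf Ju_{it}=\tilde u_{it}$ and $\tilde Y_t=\mathsf JY_t\mathsf J'$. So $\tilde\omega_h$ is the squared norm of the projection of $\mathsf J\gamma_{t,h}$ on $\tilde{\mathcal H}_{t-1}$. By (A.5), that space contains $\mathsf J\mathcal G_{t-1}$. It is also orthogonal to $\mathsf Ju_{i\tau}$ for $\tau\ge t$. These two facts give the bounds. If $\mathcal D_t=\mathcal U_t$, then $\mathcal G_t=\mathcal H_t$ and $\underline\omega_h=\omega_h$.

For attainment, complete $u_{it}$ to an orthonormal basis $(u_{it},\zeta_t)$ of $\mathcal G_t\ominus\mathcal G_{t-1}$, in the same way at every date. Since $\mathcal V_t\subseteq\mathcal G_t$, the outcome $y_t$ is a function of current and past values of $(u_{it},\zeta_t)$. For $\lambda\in[0,1]$, replace $\zeta_t$ by

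$$
\sqrt{1-\lambda}\,\zeta_t^{(1)}+\sqrt\lambda\,\zeta^{(2)}_{t-h-1},
$$

where $\zeta^{(1)}$ and $\zeta^{(2)}$ are new independent Gaussian white noises. The result is a rival with shocks $(u_{it},\zeta^{(1)}_t,\zeta^{(2)}_t)$. A fraction $\lambda$ of the variance of $\zeta_t,\ldots,\zeta_{t+h}$ is now known at $t-1$. Hence $\tilde\omega_h=(1-\lambda)\underline\omega_h+\lambda\overline\omega_h$. $\square$

### A.8 Proof of Proposition 3

The parameter space $\Theta$ is open, connected and semialgebraic. The moments $\mathbb E[s_t^{\otimes a}\otimes(x_t-s_t)^{\otimes b}]$ solve a block-triangular linear system with diagonal blocks $I-\Phi^{\otimes(a+b)}$. So $\omega_h$ and all moments of the data are rational in $\vartheta$, with denominators that do not vanish on $\Theta$.

Apply Hilbert's basis theorem to the numerators of the differences between moments at $\vartheta$ and $\vartheta'$. It gives an $M_0$ such that, for $M\ge M_0$, $\mathsf M(\vartheta)=\mathsf M(\vartheta')$ implies equality of all moments. Quadratic Gaussian functionals have finite moment generating functions near zero, so the laws are then equal.

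Let $\Theta_1$ be the set of $\vartheta$ for which $\mathsf M(\vartheta')=\mathsf M(\vartheta)$ implies $\omega_h(\vartheta')=\omega_h(\vartheta)$. It is semialgebraic, and it has full measure by Theorems 1 and 2. There is thus a semialgebraic function $F$ on $\mathsf M(\Theta_1)$ with $\omega_h(\vartheta)=F(\mathsf M(\vartheta))$ whenever $\mathsf M(\vartheta)\in\mathsf M(\Theta_1)$.

We use three standard facts about semialgebraic sets (Bochnak et al., 1998, Chapters 2 and 9). The image of a smooth semialgebraic map has dimension equal to its maximal Jacobian rank. A nonempty set $X$ satisfies $\dim(\overline X\setminus X)<\dim X$. Sets and functions admit finite smooth stratifications.

Let $\mathcal M$ be the closure of $\mathsf M(\Theta_1)$, which contains $\mathsf M(\Theta)$. These facts give a closed semialgebraic set $\mathcal M_0$ of smaller dimension such that $\mathcal M\setminus\mathcal M_0$ is a smooth submanifold, is contained in $\mathsf M(\Theta_1)$, and has $F$ smooth on it. The Jacobian of $\mathsf M$ has maximal rank on a dense set. So $\mathsf M^{-1}(\mathcal M_0)$ has empty interior and, being semialgebraic, measure zero.

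Fix $\vartheta$ outside this null set. Near $\mathsf M(\vartheta)$, the nearest-point projection $\Pi$ onto $\mathcal M$ is smooth and takes values in $\mathcal M\setminus\mathcal M_0$. Each monomial in $\hat{\mathsf M}$ is a function of i.i.d. shocks. By (1) and Hölder's inequality, resampling the shock $n$ periods earlier changes it in $L^2$ by an amount that decays geometrically in $n$. Summability of these changes implies the central limit theorem (Wu, 2005), so $\sqrt T(\hat{\mathsf M}-\mathsf M(\vartheta))$ is asymptotically normal.

With probability tending to one, a minimizer therefore exists, and every minimizer satisfies $\omega_h(\hat\vartheta)=F(\Pi(\hat{\mathsf M}))$. The delta method gives the result. $\square$
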